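\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Distributed Hypothesis Testing Over Classical-Quantum Channels:\\ Limits of the Capacity Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing against conditional independence is studied for classical data, when a single observer reaches the detector over a classical-quantum channel with finitely many inputs and a finite-dimensional output. Over a classical channel, the optimal type 2 error exponent (T2-EE) for vanishing type 1 error is given by a formula of Sreekumar and G\"und\"uz, in which the channel appears only through its capacity. We ask by what factor this formula, evaluated at the Holevo capacity $\chi>0$, can be exceeded, in the supremum over all tests. For every channel with $N\ge2$ distinct pure output states, the factor is exactly $(\log N)/\chi$. It is thus unbounded already for two states of a qubit. For mixed states, we give a multi-letter expression for the factor, and show that the formula fails for some test whenever two states used by a capacity-achieving input distribution do not commute. If such a distribution uses every letter, as it does for binary inputs, the formula holds for all tests if and only if the channel is classical.
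\end{abstract}

\section{Introduction}

A link that carries sensor data to a remote detector is usually rated by its capacity. The detector, however, has to make a decision and need not decode any message, so this rating requires a justification. For testing against conditional independence (TACI) over a classical channel, an exact justification is known. Many links are not classical: a weak optical signal, for instance, arrives as one of several non-orthogonal quantum states. This raises the question of whether capacity remains the right figure of merit for such links, and how far off it can be.

In the TACI problem, an observer sees $U^k$ and the detector sees $(V^k,Z^k)$. The samples are independent and identically distributed (i.i.d.) according to $P=P_{UVZ}$ under $H_0$, and according to $P_{U|Z}P_{V|Z}P_Z$ under $H_1$. The observer may use a channel $\tau k$ times. Sreekumar and G\"und\"uz \cite[Lemma 5]{SG17} proved that, for a discrete memoryless channel (DMC) of capacity $C$, the optimal type 2 error exponent (T2-EE) is $F(P,\tau C)$, where
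\begin{equation}
F(P,R)\triangleq\sup_{\substack{T:\ (V,Z)-U-T\\ I(U;T|Z)\le R}} I(V;T|Z). \label{defF}
\end{equation}
In this paper, we keep the data classical and replace the DMC by a classical-quantum (cq) channel $W$ with Holevo capacity $\chi>0$. The exponent $F(P,\tau\chi)$ is still achievable. We study the supremum $\Gamma(W)$, over all $P$ and $\tau$, of the factor by which it can be improved.

Our main result, Theorem \ref{thm:pure}, is that
\[
\Gamma(W)=\frac{\log N}{\chi}
\]
when the outputs are $N\ge2$ distinct pure states. However close these states are, every classical channel of capacity below $\log N$ does worse than $W$ on some test. For mixed states, Theorem \ref{thm:mixed} shows that $\Gamma(W)>1$ unless the states used by each capacity-achieving distribution commute. Both results rest on Theorem \ref{thm:multi}, which expresses $\Gamma(W)$ through the least capacity of a classical channel that is less noisy than $W^{\otimes n}$.

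For a noiseless link, testing against independence was solved by Ahlswede and Csisz\'ar \cite{AC}, and TACI by Rahman and Wagner \cite{RW}. Work after \cite{SG17} has reinforced the capacity formula for DMCs. It is attained by separate testing and channel coding \cite{SG20,SW}, it is unchanged by feedback \cite{SW}, and it has a strong converse when $Z$ is absent \cite{SGsc}. For other pairs of hypotheses, the zeros of the transition law can matter \cite{BSW}. Quantum data with a noiseless link are treated in \cite{CDR}.

Quantum messages are known to outperform classical ones in related tasks. A quantum auxiliary system can enlarge a classical single-letter region \cite{BG}, and it can improve the information bottleneck when the dimension of the memory is fixed \cite{HY}. The hidden matching problem of \cite{GKKRW}, which separates quantum from classical one-way communication exponentially, can be read as a TACI problem. Closest to our pure-state argument are the exclusion measurements of Pusey, Barrett and Rudolph \cite{PBR}, and their use in a zero-error communication task by Perry, Jain and Oppenheim \cite{PJO}. In these communication results, the states are chosen to suit the task. Here the channel is given and the criterion is an error exponent for i.i.d.\ data. We are not aware of an earlier evaluation of $\Gamma(W)$ for a non-commuting cq channel with finitely many inputs.

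\textbf{Notations:} $\Delta(\mathcal A)$ is the set of distributions on a finite set $\mathcal A$. A distribution is \emph{positive} if it has full support. $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, classical or quantum, and $h$ is the binary entropy function. $A-B-C$ denotes a Markov chain. The logarithm $\log$ is binary and $\ln$ is natural. Inner products are linear in the second argument. Random variables (r.v.'s) take finitely many values unless stated otherwise.

\section{System Model}

A cq channel $W$ assigns a density operator $\rho_x$ on a finite-dimensional system $B$ to each $x\in\X$, where $|\X|=N$. For $x\in\X^n$ and $q\in\Delta(\X^n)$, let $\rho_x=\bigotimes_i\rho_{x_i}$, $\rho_q=\sum_xq(x)\rho_x$, and
\[
I(q,W^{\otimes n})\triangleq H(\rho_q)-\sum_xq(x)H(\rho_x).
\]
The Holevo capacity is $\chi=\max_qI(q,W)$, and we assume $\chi>0$. Recall that $\max_qI(q,W^{\otimes n})=n\chi$. If all the $\rho_x$ commute, $W$ is a DMC written in their common eigenbasis.

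A \emph{test} is a distribution $P=P_{UVZ}$ with $I(U;V|Z)>0$. The observer applies a stochastic map from $U^k$ to $X^n$, with $n\le\tau k$. The detector performs a binary measurement on $B^n$, which may depend on $(V^k,Z^k)$. Let $\beta(k,\tau,\epsilon)$ be the least type 2 error probability when the type 1 error probability is at most $\epsilon$. Define
\begin{align}
\kappa(\tau,\epsilon)&\triangleq\liminf_{k\to\infty}-\frac1k\log\beta(k,\tau,\epsilon),\notag\\
\theta_W(P,\tau)&\triangleq\sup\frac1kI(V^k;B^n|Z^k), \label{deftheta}
\end{align}
where the supremum is over $k$, $n\le\tau k$ and all encoders.

We use two standard facts. By the quantum Stein's lemma \cite{HP}, if $D(\rho\|\sigma)<\infty$, there are operators $0\le\Lambda_j\le1$ with
\begin{equation}
\Tr\rho^{\otimes j}\Lambda_j\to1,\quad \Tr\sigma^{\otimes j}\Lambda_j\le2^{-jD(\rho\|\sigma)+o(j)}. \label{stein}
\end{equation}
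By data processing, every $0\le\Lambda\le1$ satisfies
\begin{equation}
D(\rho\|\sigma)\ge(\Tr\rho\Lambda)\log\frac1{\Tr\sigma\Lambda}-1. \label{dpi}
\end{equation}
With these, \cite[Lemma 1]{SG17} carries over to cq channels.

\begin{lemma}\label{lem:stein}
For every test $P$ and every $\tau>0$, $\lim_{\epsilon\to0}\kappa(\tau,\epsilon)=\theta_W(P,\tau)$.
\end{lemma}
\begin{IEEEproof}
For a fixed encoder, the relative entropy between the states of $(V^k,Z^k,B^n)$ under $H_0$ and $H_1$ is $I(V^k;B^n|Z^k)$. Using this encoder on successive blocks and applying \eqref{stein} gives $\kappa(\tau,\epsilon)\ge\theta_W(P,\tau)$. From \eqref{dpi}, $(1-\epsilon)\kappa(\tau,\epsilon)\le\theta_W(P,\tau)$.
\end{IEEEproof}

The function $F(P,\cdot)$ is non-decreasing, and it is concave by time sharing. Also, $0<F(P,R)\le\min\{R,I(U;V|Z)\}$ for $R>0$. Hence it is continuous, and
\begin{equation}
F(P,\gamma R)\le\gamma F(P,R),\qquad\gamma\ge1. \label{concF}
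\end{equation}
Moreover, for $k$ independent copies of $P$,
\begin{equation}
F(P^k,kR)\le kF(P,R). \label{tensF}
\end{equation}
Indeed, with $T_i=(T,U^{i-1},Z^{i-1},Z_{i+1}^k)$, the chain rule gives $I(U^k;T|Z^k)=\sum_iI(U_i;T_i|Z_i)$ and $I(V^k;T|Z^k)\le\sum_iI(V_i;T_i|Z_i)$.

\begin{remark}\label{rem:sep}
$F(P,\tau\chi)$ is the best T2-EE among schemes that measure $B^n$ without looking at $(V^k,Z^k)$. These include all schemes that first decode a channel code. The outcome $T$ of such a measurement satisfies $I(U^k;T|Z^k)\le n\chi$, so \eqref{tensF} gives the upper bound. Conversely, a long code and its decoder turn $n$ uses of $W$ into a DMC of capacity $n\chi-o(n)$ \cite{Hol,SchW}, to which \cite{SG17} applies.
\end{remark}

The quantity of interest is
\begin{equation}
\Gamma(W)\triangleq\sup_{P,\ \tau>0}\frac{\theta_W(P,\tau)}{F(P,\tau\chi)}. \label{defGamma}
\end{equation}
The capacity formula holds for $W$ exactly when $\Gamma(W)=1$. In the next section, we remove the optimization over tests from \eqref{defGamma}, and then analyze the resulting problem.

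\section{Classical Replacement Problem}

We compare $W^{\otimes n}$ with arbitrary classical channels on $\X^n$, which need not be memoryless. Following Blackwell \cite{Bla}, we replace the output of such a channel by the posterior of a uniform input, which is a sufficient statistic. Accordingly, let $\M_n$ be the set of Borel probability measures $\mu$ on $\Delta(\X^n)$ whose mean is the uniform distribution. On input $x$, the channel $\mu$ emits $Y\in\Delta(\X^n)$ with law $N^ny(x)\mu(dy)$. The output $Y$ may take infinitely many values. With $q\cdot y=\sum_xq(x)y(x)$, the mutual information is
\[
I(q,\mu)=N^n\int\sum_xq(x)y(x)\log\frac{y(x)}{q\cdot y}\,\mu(dy),
\]
and the capacity is $C(\mu)=\max_qI(q,\mu)$. The set $\M_n$ is convex and weakly compact. The integrand is jointly continuous in $(q,y)$, so $I(q,\mu)$ is continuous in $(q,\mu)$ and affine in $\mu$.

We say that $\mu$ \emph{dominates} $W^{\otimes n}$ if
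\begin{equation}
g_\mu(q)\triangleq I(q,\mu)-I(q,W^{\otimes n}) \label{defg}
\end{equation}
is concave on $\Delta(\X^n)$. This is the less noisy order of \cite{KM} in the form given in \cite{vD}; see \cite{HRS} for its quantum versions. For any r.v.'s $(V,Z)$ jointly distributed with the input $X^n$,
\begin{multline}
I(V;Y|Z)-I(V;B^n|Z)\\=\E\,g_\mu(P_{X^n|Z})-\E\,g_\mu(P_{X^n|VZ}). \label{jensen}
\end{multline}
Thus domination implies $I(V;B^n|Z)\le I(V;Y|Z)$. Let
\begin{align*}
c_n&\triangleq\min\{C(\mu):\mu\in\M_n\text{ dominates }W^{\otimes n}\},\\
R^*&\triangleq\sup_n\frac{c_n}n.
\end{align*}
The noiseless channel dominates, because $H(X^n|B^n)$ is concave in $q$, and the minimum exists by compactness. A concave $g_\mu$ is non-negative, since it vanishes at point masses. Hence $n\chi\le c_n\le n\log N$.

\begin{theorem}\label{thm:multi}
For every cq channel $W$ with $\chi>0$:
\begin{enumerate}[(i)]
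\item $\theta_W(P,\tau)\le F(P,\tau R^*)$ for all $P$ and $\tau$.
\item For every $\epsilon>0$, there are an arbitrarily large integer $\tau$ and a positive test $P$, with $U\in\X^\tau$ and $V$ binary, such that sending $U$ uncoded gives
\[
\theta_W(P,\tau)\ge I(V;B^\tau|Z)\ge(1-\epsilon)\,I(U;V|Z),
\]
whereas, for all $C\ge0$,
\[
F(P,\tau C)\le\Big(\frac C{R^*}+\epsilon\Big)I(U;V|Z).
\]
\end{enumerate}
Consequently, $\Gamma(W)=R^*/\chi$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:multi}.
\end{IEEEproof}

So $R^*$ is the least capacity of a DMC that is at least as good as $W$ in every test. We now compute it for pure states.

An example shows the mechanism. Let $\psi_0=|0\rangle$ and $\psi_1=s|0\rangle+c|1\rangle$ with $s,c>0$, and let $e_i$ be the string with a single one in position $i$. The vector $|0^n\rangle-\frac s{wc}\sum_i|e_i\rangle$ is orthogonal to the output for \emph{every} input of weight $w$. For $w\gg\sqrt n$, it is almost parallel to the output for $0^n$. A receiver can therefore rule out a whole Hamming sphere with certainty, much as in \cite{BCW,PBR}. A dominating classical channel must do likewise without knowing which set is to be ruled out. We show that this forces it to reveal almost all of its input.

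\begin{theorem}\label{thm:pure}
Let $\rho_x=|\psi_x\rangle\langle\psi_x|$, $x\in\X$, be $N\ge2$ distinct pure states. Then
\[
c_n\ge n\log N-O\big(\sqrt n\,(\log n)^{3/2}\big),
\]
with a constant that depends only on the states. Hence $R^*=\log N$ and $\Gamma(W)=(\log N)/\chi$.
\end{theorem}
\begin{IEEEproof}
Let $\mu$ dominate $W^{\otimes n}$. Let $\Lcal\subseteq\X^n$ be the support of $Y$, i.e., the list of inputs compatible with the output. A uniform input gives $C(\mu)\ge n\log N-\E\log|\Lcal|$. It suffices to bound $\E\log|\Lcal|$ for each input, uniformly. Fix $x\in\X^n$. Below, $\Pr$ and $\E$ refer to the law of $Y$ given $x$.

\emph{Step 1: The list seldom meets a set that $W^{\otimes n}$ can exclude.} For non-empty $A\subseteq\X^n$, let $\Pi_A$ project onto the span of $\{\psi_{x'}:x'\in A\}$. We claim that
\begin{equation}
\Pr(\Lcal\cap A\ne\emptyset)\le\|\Pi_A\psi_x\|^2. \label{hit}
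\end{equation}
Let $V$ be a bit that equals $1$ with probability $\alpha$. Send $x$ if $V=1$, and a uniform element of $A$ if $V=0$. In the measurement $\{\Pi_A,1-\Pi_A\}$, the second outcome proves that $V=1$. Therefore
\[
I(V;B^n)\ge\big(1-\|\Pi_A\psi_x\|^2\big)\,\alpha\log\frac1\alpha.
\]
For the classical channel, put $\varrho=\sum_{x'\in A}Y(x')/(|A|\,Y(x))$. Splitting the mutual information according to the value of $V$,
\[
I(V;Y)\le\alpha\,\E\log\frac1{\alpha+(1-\alpha)\varrho}+\log\frac1{1-\alpha}.
\]
Divided by $\log(1/\alpha)$, the variable under the expectation is at most $1$, and it tends to the indicator of $\{\varrho=0\}$ as $\alpha\to0$. By Fatou's lemma,
\[
\limsup_{\alpha\to0}\frac{I(V;Y)}{\alpha\log(1/\alpha)}\le\Pr(\varrho=0)=\Pr(\Lcal\cap A=\emptyset).
\]
Since $I(V;B^n)\le I(V;Y)$, this proves \eqref{hit}. In particular, $\Lcal$ is almost surely contained in
$\mathcal O\triangleq\{x':\langle\psi_x,\psi_{x'}\rangle\ne0\}$.

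\emph{Step 2: The list has small width.} Fix a letter $a$, and consider the letters $b$ with $\langle\psi_a,\psi_b\rangle\ne0$, including $a$ itself. The vectors $\psi_b/\langle\psi_a,\psi_b\rangle-\psi_a$ are orthogonal to $\psi_a$. They are distinct, because the states are. Hence, for a generic unit vector $v_a\perp\psi_a$, the numbers
\[
z_a(b)=\frac{\langle v_a,\psi_b\rangle}{\langle\psi_a,\psi_b\rangle}
\]
have distinct real parts $r_a(b)$. Choose $K\ge1$ and $\delta>0$ such that $|z_a(b)|\le K$ and $|r_a(b)-r_a(b')|\ge\delta$ for all $a$ and all such $b\ne b'$.

For $0<t\le1/(2K)$ and $\sigma\in\{\pm1\}^n$, define the unit vector
\[
u_\sigma=\bigotimes_{i=1}^n\frac{\psi_{x_i}+t\sigma_iv_{x_i}}{\sqrt{1+t^2}}.
\]
For $x'\in\mathcal O$, let
\[
\lambda_\sigma(x')=\frac{\langle u_\sigma,\psi_{x'}\rangle}{\langle\psi_x,\psi_{x'}\rangle}
=\prod_{i=1}^n\frac{1+t\sigma_iz_{x_i}(x'_i)}{\sqrt{1+t^2}}.
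\]
This number depends only on the joint type of $(x,\sigma,x')$. So, for fixed $\sigma$, it takes at most $(n+1)^{2N^2}$ values. Let $A$ be the set on which it takes the value $\lambda$. Then $u_\sigma-\bar\lambda\psi_x$ is orthogonal to $\psi_{x'}$ for all $x'\in A$, and hence
\[
|\lambda|\,\|\Pi_A\psi_x\|=\|\Pi_Au_\sigma\|\le1.
\]
By \eqref{hit}, $|\lambda|^2\Pr(\Lcal\cap A\ne\emptyset)\le1$. Summing over $\lambda$,
\begin{equation}
\E\max_{x'\in\Lcal}|\lambda_\sigma(x')|^2\le(n+1)^{2N^2}. \label{maxlam}
\end{equation}
Since $\ln|1+z|\ge\operatorname{Re}z-|z|^2$ for $|z|\le1/2$, we also have
\begin{equation}
\ln|\lambda_\sigma(x')|\ge t\sum_i\sigma_ir_{x_i}(x'_i)-2K^2t^2n. \label{linlam}
\end{equation}
Define the width of the list by
\[
w(\Lcal)=2^{-n}\sum_\sigma\max_{x'\in\Lcal}\sum_i\sigma_ir_{x_i}(x'_i).
\]
Apply Jensen's inequality to \eqref{maxlam}, insert \eqref{linlam}, and average over $\sigma$. This gives
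\[
t\,\E w(\Lcal)\le N^2\ln(n+1)+2K^2t^2n.
\]
For large $n$ we may take $t=\sqrt{(\ln n)/n}$, so that $\E w(\Lcal)=O(\sqrt{n\log n})$.

\emph{Step 3: A list of small width is small.} Say that $\Lcal$ shatters $S\subseteq\{1,\ldots,n\}$ if there are letters $b_i^+\ne b_i^-$, $i\in S$, such that each pattern $(b_i^{\sigma_i})_{i\in S}$ is the restriction of a member of $\Lcal$. Let $d$ be the largest size of a shattered set. Natarajan's lemma \cite{Nat}, \cite[Lemma 29.4]{SB} states that $|\Lcal|\le(nN^2)^d$.

Take a shattered set $S$ of size $d$, labelled so that $r_{x_i}(b_i^+)>r_{x_i}(b_i^-)$. For each $\sigma$, choose $x'\in\Lcal$ with the pattern $(b_i^{\sigma_i})_{i\in S}$, in a way that depends only on $(\sigma_i)_{i\in S}$. On average over $\sigma$, each $i\in S$ contributes at least $\delta/2$ to $\sum_i\sigma_ir_{x_i}(x_i')$, and each $i\notin S$ contributes zero. Hence $w(\Lcal)\ge d\delta/2$, and
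\[
\E\log|\Lcal|\le\frac2\delta\log(nN^2)\,\E w(\Lcal)=O\big(\sqrt n(\log n)^{3/2}\big).
\]
The last assertion of the theorem follows from Theorem \ref{thm:multi}.
\end{IEEEproof}

For two pure states with overlap $s=|\langle\psi_0,\psi_1\rangle|<1$, we obtain
\[
\Gamma(W)=\frac1{h\big((1-s)/2\big)},
\]
which tends to infinity as $s\to1$. Binary phase-shift keying of coherent light with mean photon number $\bar n$ is the case $s=e^{-2\bar n}$. As another example, adding $N-2$ further pure qubit states to $\{|0\rangle,|1\rangle\}$ leaves $\chi=1$, but raises $\Gamma$ from $1$ to $\log N$.

Large gains do not require exact purity. By Theorem \ref{thm:multi}, $\Gamma(W)$ is a supremum of ratios $I(V;B^\tau|Z)/F(P,\tau\chi)$, each of which is continuous in the states. So $\Gamma$ is lower semicontinuous, and it is unbounded also over pairs of full-rank qubit states.

For states of full rank, no input can be excluded with certainty, and the proof above does not apply. A different argument shows that the capacity formula still fails, however noisy the states are.

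\begin{theorem}\label{thm:mixed}
Let $W$ be a cq channel with $\chi>0$, and let $p$ achieve $\chi$. If $\Gamma(W)=1$, then the states $\rho_x$ with $p(x)>0$ commute. In particular, if some capacity-achieving $p$ is positive, which is always so for $N=2$, then $\Gamma(W)=1$ if and only if all the states commute.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:mixed}.
\end{IEEEproof}

\begin{remark}
The supremum in \eqref{defGamma} is the same if the bandwidth ratio is fixed at any $\tau'>0$. Take $(P,\tau)$ from Theorem \ref{thm:multi}(ii) with $\gamma=\tau'/\tau<1$. Let $P'$ produce a sample of $P$ with probability $\gamma$, and a blank symbol in all of $U,V,Z$ otherwise. Then $F(P',\tau'\chi)=\gamma F(P,\tau\chi)$. Sending the first $\lfloor\gamma k\rfloor$ non-blank samples uncoded, or all of them if there are fewer, gives $\theta_W(P',\tau')\ge\gamma I(V;B^\tau|Z)$. We also stress that $\Gamma(W)$ is an extremal ratio. The tests that we construct have large alphabets and small exponents, and we make no claim about the gain for a prescribed source.
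\end{remark}

\section{Conclusions}
We have determined how far the capacity formula for TACI can be exceeded over a pure-state channel. The exact factor is $(\log N)/\chi$, and it is approached by uncoded transmission. Among cq channels with a positive capacity-achieving distribution, the formula holds for all tests only when the channel is classical. By Remark \ref{rem:sep}, the gain requires a detector that consults its own data before it measures the channel output. Separate channel decoding and testing, which is optimal for DMCs, is therefore strictly suboptimal for some tests whenever $\Gamma(W)>1$. A single-letter expression for $R^*$ with mixed states, and the value of $\theta_W(P,\tau)$ for a given test, remain open.

\appendices

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}

For (i), fix an encoder with $n\le\tau k$, and let $\mu$ attain $c_n$. Feed the same input $X^n$ to $\mu$. By \eqref{jensen},
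\[
I(V^k;B^n|Z^k)\le I(V^k;Y|Z^k).
\]
The right side is the supremum of $I(V^k;T|Z^k)$ over finite quantizations $T$ of $Y$. Each of them satisfies $I(U^k;T|Z^k)\le c_n\le k\tau R^*$. So (i) follows from \eqref{tensF}.

For (ii), we first obtain a strict gain by duality, and then amplify it. Both steps need to keep the side information from reducing the rate in \eqref{defF}. Suppose that $Z$ has a value $0$ with $P_{UZ}(u,0)\ge(1-\eta)P_U(u)$ for all $u$. Mutual information is concave and non-negative in the input distribution. Keeping only the term $Z=0$, we thus get
\begin{equation}
I(U;T|Z)\ge(1-\eta)I(U;T)\quad\text{if }Z-U-T. \label{dilute}
\end{equation}

\begin{lemma}\label{lem:dual}
Let $0<r<c_n$. There is a positive test $P$, with $U\in\X^n$ and $V$ a fair bit independent of $Z$, such that sending $U$ uncoded gives $I(V;B^n|Z)>F(P,r)$.
\end{lemma}
\begin{IEEEproof}
For a pair $t=(q_t^0,q_t^1)$ of positive distributions on $\X^n$ with midpoint $\bar q_t$, let
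\[
J_t(\cdot)=I(\bar q_t,\cdot)-\tfrac12I(q_t^0,\cdot)-\tfrac12I(q_t^1,\cdot).
\]
A continuous midpoint concave function is concave. So $\mu$ dominates $W^{\otimes n}$ if and only if $J_t(\mu)\ge J_t(W^{\otimes n})$ for all $t$. For a positive $p\in\Delta(\X^n)$ and finitely supported weights $a_t\ge0$, put
\[
\Phi(\mu;p,a)=I(p,\mu)+\sum_ta_t\big[J_t(W^{\otimes n})-J_t(\mu)\big].
\]
The supremum of $\Phi$ over $(p,a)$ is $C(\mu)$ if $\mu$ dominates, and $+\infty$ otherwise. Now $\Phi$ is affine and continuous on the compact convex set $\M_n$, and it is concave in $(p,a)$. Under these conditions, the minimax theorem \cite{Fan} gives
\[
\sup_{p,a}\min_\mu\Phi=\min_\mu\sup_{p,a}\Phi=c_n.
\]
Choose $b<c_n$ and $\eta\in(0,1)$ with $r<(1-\eta)b$. There is a pair $(p,a)$ such that
\begin{equation}
\Phi(\mu;p,a)\ge b\quad\text{for all }\mu\in\M_n. \label{cert}
\end{equation}

Let $Z$ range over the support of $a$ and one further symbol $0$. For $v\in\{0,1\}$, set
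\begin{align*}
P(u,v,t)&=\tfrac12\gamma a_tq_t^v(u),\\
P(u,v,0)&=\tfrac12\Big[p(u)-\gamma\sum_ta_t\bar q_t(u)\Big],
\end{align*}
where $\gamma>0$ is so small that the bracket is at least $(1-\eta)p(u)$ for all $u$. Then $P$ is positive, $P_U=p$, and $I(V;B^n|Z)=\gamma\sum_ta_tJ_t(W^{\otimes n})$.

Let $T$ be admissible for $F(P,r)$, and let $\mu$ represent $P_{T|U}$. By \eqref{dilute}, $I(p,\mu)\le r/(1-\eta)$. By \eqref{cert},
\begin{align*}
I(V;T|Z)&=\gamma\sum_ta_tJ_t(\mu)\\
&\le I(V;B^n|Z)-\gamma\Big(b-\frac r{1-\eta}\Big).
\end{align*}
The subtracted term is positive and does not depend on $T$.
\end{IEEEproof}

The gain in Lemma \ref{lem:dual} may be tiny. The next lemma concentrates it in a single bit, which the quantum receiver learns almost perfectly.

\begin{lemma}\label{lem:amp}
Let $P$ and $r$ be as in Lemma \ref{lem:dual}, let $\epsilon'>0$, and let $U^m$ be i.i.d.\ with law $P_U$. For all large $m$, there are a bit $V'$ and a r.v.\ $Z'$ such that $(U^m,V',Z')$ has a positive distribution,
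\begin{equation}
H(V'|B^{nm},Z')\le\epsilon' \label{ampq}
\end{equation}
when $U^m$ is sent uncoded, and
\begin{equation}
H(V'|T,Z')\ge1-\epsilon'-\frac{I(U^m;T)}{mr} \label{ampc}
\end{equation}
whenever $(V',Z')-U^m-T$.
\end{lemma}
\begin{IEEEproof}
Let $J=I(V;B^n|Z)$ and $\delta=(J-F(P,r))/3>0$. Draw $(U^m,V^m,Z^m)$ from $P^m$.

\emph{Construction.} An i.i.d.\ classical source can be compressed, with vanishing error, to any rate above its conditional entropy given the quantum side information of the decoder \cite{DW}. Here $H(V|B^n,Z)=1-J$. So there are maps $f=f_m$ on $\{0,1\}^m$, with $K\le2^{m(1-J+\delta)}$ values, such that $V^m$ can be recovered from $(f(V^m),Z^m,B^{nm})$ with error probability $o(1)$. Let $G$ be uniform on $\{0,1\}^m$ and let $E$ be Bernoulli$(1/m)$, independent of each other and of the data. Put
\[
Z'=(Z^m,f(V^m),G),\qquad V'=(G\cdot V^m)\oplus E,
\]
where the scalar product is modulo $2$. The law of $(U^m,V',Z')$ is positive because $P$ is. Fano's inequality and data processing give \eqref{ampq}.

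\emph{Messages of fixed length.} Let $M$ be a function of $U^m$ with at most $2^{mr}$ values. The strong converse of \cite[Th.~6]{AC} states that, when the alternative is a positive distribution, the optimal T2-EE over a noiseless link of rate $r$ exists as a limit and is the same for all type 1 constraints in $(0,1)$. For TACI, it equals $F(P,r)$ \cite{RW}.

The likelihood ratio of $(M,V^m,Z^m)$ is $2^mP(V^m|M,Z^m)$. Accepting $H_0$ when it exceeds $2^{m(F(P,r)+\delta)}$ yields a type 2 error probability of at most $2^{-m(F(P,r)+\delta)}$. By the strong converse, the acceptance probability under $H_0$ must tend to zero along every sequence of encoders. That is,
\[
\beta_m\triangleq\max_M\Pr\big(P(V^m|M,Z^m)>2^{-m(1-J+2\delta)}\big)\to0.
\]

We now argue as in the leftover hash lemma \cite{ILL}. Write $o$ for a value of $(M,Z^m)$ and $v$ for a value of $V^m$. The noise $E$ cannot decrease the conditional entropy, and $1-h(\alpha)\le|1-2\alpha|$. Therefore
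\[
1-H(V'|M,Z')\le\sum_{o,j}\E_G\Big|\sum_{v:f(v)=j}(-1)^{G\cdot v}P(o,v)\Big|.
\]
Call $(o,v)$ light if $P(v|o)\le2^{-m(1-J+2\delta)}$. The other pairs contribute at most $\beta_m$. The functions $G\mapsto(-1)^{G\cdot v}$ are orthonormal. So, by the Cauchy--Schwarz inequality, the light pairs with a given $o$ contribute at most
\[
\Big(K\sum_{v:\,(o,v)\text{ light}}P(o,v)^2\Big)^{1/2}\le P(o)\,2^{-m\delta/2}.
\]
Thus, for every such $M$,
\begin{equation}
H(V'|M,Z')\ge1-\beta_m-2^{-m\delta/2}. \label{fixed}
\end{equation}

\emph{General $T$.} Let $I=I(U^m;T)$. By the strong functional representation lemma \cite{LE}, we may write $T$ as a function of $U^m$ and a r.v.\ $\Xi$ that is independent of $(U^m,V',Z')$, with
\[
H(T|\Xi)\le I+\log(I+1)+4.
\]
Set $M=T$ if $P(T|\Xi)\ge2^{-(mr-1)}$, and $M=*$ otherwise. For each value of $\Xi$, $M$ is a function of $U^m$ with at most $2^{mr}$ values, so \eqref{fixed} applies. By Markov's inequality, $\Pr(M=*)\le H(T|\Xi)/(mr-1)$. Since $V'$ is a bit,
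\begin{align*}
H(V'|T,Z')&\ge H(V'|T,\Xi,Z')\\
&\ge H(V'|M,\Xi,Z')-\Pr(M=*)\\
&\ge1-o(1)-\frac{I+\log(I+1)+4}{mr-1}.
\end{align*}
As $I\le mn\log N$, the last fraction is $I/(mr)+o(1)$, uniformly in $T$. This proves \eqref{ampc}.
\end{IEEEproof}

We can now prove (ii). Take $n$, $0<r<c_n$, and small $\epsilon',\eta>0$, and apply the two lemmas. Define a new test $\tilde P$ with $\tilde U=U^m$, and let $\tau=nm$. With probability $\eta$, independently of $(U^m,V',Z')$, let $(\tilde V,\tilde Z)=(V',Z')$. Otherwise, let $\tilde Z$ be a new symbol $0$ and let $\tilde V$ be a fresh fair bit. This test is positive.

Taking $T$ constant in \eqref{ampc} gives $H(V'|Z')\ge1-\epsilon'$. Together with \eqref{ampq}, this yields
\[
\eta(1-2\epsilon')\le I(\tilde V;B^\tau|\tilde Z)\le I(\tilde U;\tilde V|\tilde Z)\le\eta.
\]
If $T$ is admissible for $F(\tilde P,\tau C)$, then $I(U^m;T)\le nmC/(1-\eta)$ by \eqref{dilute}. Also, $I(\tilde V;T|\tilde Z)\le\eta\,(1-H(V'|T,Z'))$. Hence, by \eqref{ampc},
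\[
\frac{F(\tilde P,\tau C)}{I(\tilde U;\tilde V|\tilde Z)}\le\frac1{1-2\epsilon'}\Big(\epsilon'+\frac{nC}{(1-\eta)r}\Big).
\]
Choose $r/n$ close enough to $R^*$, and $\epsilon',\eta$ small enough. Then both inequalities of (ii) hold for all $C\le R^*$. For $C>R^*$, the second one is trivial.

Finally, (i) and \eqref{concF} give $\Gamma(W)\le R^*/\chi$. Part (ii) with $C=\chi$ and $\epsilon\to0$ gives the reverse inequality.

\section{Proof of Theorem \ref{thm:mixed}}\label{app:mixed}

If all the states commute, $W^{\otimes n}$ is itself a classical channel. Then $c_n=n\chi$ and $\Gamma(W)=1$.

Conversely, suppose that $\Gamma(W)=1$. By Theorem \ref{thm:multi}, for every $n$ there is a dominating $\mu_n$ of capacity $n\chi$. We shall see that a certain average of functions of its output must concentrate, and that non-commuting states would keep the terms of this average positively correlated.

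\emph{Step 1: The two channels carry the same information.} Let $\Scal$ be the support of $p$, and restrict $B$ to the support of $\rho_p$. The function $g_{\mu_n}$ is concave and non-negative, and $g_{\mu_n}(p^n)\le n\chi-n\chi=0$. Since $p^n$ lies in the relative interior of $\Delta(\Scal^n)$, the function vanishes on all of $\Delta(\Scal^n)$. By \eqref{jensen},
\begin{equation}
I(V;Y)=I(V;B^n) \label{sameI}
\end{equation}
for every $V$, whenever the input takes values in $\Scal^n$.

Write $Q_{q'}$ for the law of $Y$ under the input distribution $q'$. Let $q'$ and $q''$ be positive on $\Scal^n$, and let $V$ select $q'$ with probability $\alpha$ and $q''$ otherwise. Dividing \eqref{sameI} by $\alpha$ and letting $\alpha\to0$, we get
\begin{equation}
D(Q_{q'}\|Q_{q''})=D(\rho_{q'}\|\rho_{q''}). \label{sameD}
\end{equation}

Fix a positive $q\in\Delta(\Scal)$ and a letter $x_0\in\Scal$. From now on, $X^n$ has law $q^n$, and $\E$ refers to $Q_{q^n}$. Taking $V=X^n$ and $V=X_i$ in \eqref{sameI} gives $H(X^n|Y)=\sum_iH(X_i|Y)$. So the posterior of $X^n$ is almost surely the product of its marginals $\pi_1,\ldots,\pi_n$. By Bayes' rule,
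\begin{equation}
\frac{dQ_{q'}}{dQ_{q^n}}=\sum_{x\in\Scal^n}q'(x)\prod_{i=1}^n\frac{\pi_i(x_i)}{q(x_i)}. \label{density}
\end{equation}
Let $a$ be the point mass at $x_0$ minus $q$, and put
\[
\rho=\rho_q,\qquad A=\rho_{x_0}-\rho,\qquad\xi_i=\frac{\pi_i(x_0)}{q(x_0)}-1.
\]
Note that $\xi_i=\sum_xa(x)\pi_i(x)/q(x)$, and that $|\xi_i|\le K\triangleq1/q(x_0)$.

\emph{Step 2: Covariances.} Let $\lambda_j>0$ be the eigenvalues of $\rho$, and let $A_{jl}$ be the entries of $A$ in its eigenbasis. In nats, $D(\rho+sA\|\rho)=\frac{s^2}2\|A\|_\rho^2+O(s^3)$, where
\[
\|A\|_\rho^2=\sum_{j,l}|A_{jl}|^2\,\frac{\ln\lambda_j-\ln\lambda_l}{\lambda_j-\lambda_l}
\]
is the Kubo--Mori form. The fraction is read as $1/\lambda_j$ if $\lambda_j=\lambda_l$.

Apply \eqref{sameD} with $q''=q^n$ and $q'=q^n+sb$. Here $b$ is the product with factor $a$ in position $i$, or in two positions $i\ne i'$, and factor $q$ elsewhere. The density \eqref{density} is then $1+s\xi_i$ or $1+s\xi_i\xi_{i'}$. Comparing the coefficients of $s^2$,
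\[
\E\xi_i^2=\|A\|_\rho^2,\qquad\E\xi_i^2\xi_{i'}^2=\|A\otimes A\|_{\rho\otimes\rho}^2.
\]
Hence $S_n=\frac1n\sum_i\xi_i^2$ satisfies
\begin{equation}
\Var S_n\ge\Big(1-\frac1n\Big)\Big(\|A\otimes A\|_{\rho\otimes\rho}^2-\|A\|_\rho^4\Big). \label{varlow}
\end{equation}

\emph{Step 3: Concentration.} Let $0<|s|\le1/(2K)$. Then $q_s=q+sa$ is positive on $\Scal$. Put $D_s=D(\rho\|\rho_{q_s})$. By \eqref{density},
\[
L_s\triangleq\log\frac{dQ_{q^n}}{dQ_{q_s^n}}=-\sum_i\log(1+s\xi_i),
\]
and $\E L_s=nD_s$ by \eqref{sameD}. Let $\alpha=2^{-nD_s}$ and $q''=(\alpha q^n+q_s^n)/(1+\alpha)$. On the classical side,
\[
D(Q_{q^n}\|Q_{q''})=\E\log\frac{1+\alpha}{\alpha+2^{-L_s}}\le\E\min\{nD_s,L_s\}+1.
\]
On the quantum side, take the operators $\Lambda_n$ of \eqref{stein} for $\rho$ against $\rho_{q_s}$. They satisfy $\Tr\rho_{q''}\Lambda_n\le2^{-nD_s+o(n)}$, so \eqref{dpi} gives
\[
D(\rho^{\otimes n}\|\rho_{q''})\ge nD_s-o(n).
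\]
By \eqref{sameD}, the last two displays imply $\E(nD_s-L_s)^+=o(n)$. Since $nD_s-L_s$ has mean zero, $\E|L_s/n-D_s|\to0$.

For $0\le u\le1/4$ we have $|\ln(1-u)+u|\le u^2$. With $u=s^2\xi_i^2$, this gives
\[
\Big|S_n-\frac{(L_s+L_{-s})\ln2}{ns^2}\Big|\le s^2K^4.
\]
Thus $S_n$, which is bounded by $K^2$, stays within $s^2K^4$ of a sequence that converges in probability to a constant. It follows that $\limsup_n\Var S_n\le s^4K^8$. Letting $s\to0$ and using \eqref{varlow},
\begin{equation}
\|A\otimes A\|_{\rho\otimes\rho}^2\le\|A\|_\rho^4. \label{submult}
\end{equation}

\emph{Step 4: Commutativity.} The probability density $\nu(t)=\frac\pi2\operatorname{sech}^2(\pi t)$ has characteristic function $(\omega/2)/\sinh(\omega/2)$. This gives the following identity, familiar from work on trace inequalities \cite{SBT}:
\[
\frac{\ln\lambda-\ln\lambda'}{\lambda-\lambda'}=\frac1{\sqrt{\lambda\lambda'}}\int\Big(\frac\lambda{\lambda'}\Big)^{\mathrm it}\nu(t)\,dt.
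\]
Define
\[
\varphi(t)=\sum_{j,l}\frac{|A_{jl}|^2}{\sqrt{\lambda_j\lambda_l}}\Big(\frac{\lambda_j}{\lambda_l}\Big)^{\mathrm it}.
\]
By symmetry in $(j,l)$, $\varphi$ is a sum of cosines with non-negative coefficients. The identity shows that
\[
\|A\|_\rho^2=\int\varphi\,\nu\,dt,\qquad\|A\otimes A\|_{\rho\otimes\rho}^2=\int\varphi^2\nu\,dt.
\]
By \eqref{submult}, $\varphi$ has zero variance under $\nu$. Being continuous, it equals $\varphi(0)$ everywhere. This forces $A_{jl}=0$ whenever $\lambda_j\ne\lambda_l$, i.e., $\rho_{x_0}$ commutes with $\rho_q$. The letter $x_0\in\Scal$ and the positive $q\in\Delta(\Scal)$ were arbitrary. Letting $q$ tend to a point mass shows that the states $\rho_x$, $x\in\Scal$, commute.

\end{document}
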